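\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{ntn}{Notations}
\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Decomposing the Determinant Tensor by Adding a Zero Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a three-line derivation of the formula of Kim, Ju, and Kim which writes the $4\times 4$ determinant tensor with $12$ rank $1$ tensors in characteristic different from $2$.
The idea is to add a determinant with two equal columns and to take the Laplace expansion of both determinants.
The same idea yields Derksen's formula for $3\times 3$ matrices and the formula of Ju, Kim, and Kim for matrices of any even size.
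\end{abstract}

\maketitle

\section{Introduction}

The determinant of an $n\times n$ matrix is linear in each column, and so it is a tensor $\det_n$ of order $n$. A Canonical Polyadic (CP) decomposition of this tensor amounts to a formula for the determinant as a sum of products of linear forms, one form for each column. The Leibniz formula has $n!$ such products, and the least possible number is the tensor rank of $\det_n$.

Shorter formulas exist as soon as $n\geq 3$. In characteristic different from $2$, Derksen wrote $\det_3$ with $5$ summands \cite{derksen}, and Kim, Ju, and Kim used sparse optimization to discover a decomposition of $\det_4$ with $12$ summands \cite[Theorem 4.1]{kjk}. Han, Ju, and Kim later showed that $12$ cannot be lowered \cite{hjk}.

Let us describe the earlier proofs of the $12$-term formula. In \cite{kjk} it is checked directly, which means expanding into $192$ monomials and comparing them with the $24$ of the Leibniz formula. Ju, Kim, and Kim extended the formula to every even size \cite{jkk}. Their proof computes the coefficients of the monomials without a repeated index, and removes the other monomials by two different cancellation arguments, according to the parity of the number of repeated indices. Recently, Ju, Choi, and Kim combined the determinant formula of Houston, Goucher, and Johnston \cite{hgj} with Glynn's formula for the permanent \cite{glynn}, through a further comparison of coefficients. For $n=4$, an explicit change of basis over $\mathbb{R}$ or $\mathbb{C}$ turns their decomposition into that of \cite{kjk}, see \cite[Theorem 3.1 and Remark 3.2]{jck}.

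In this paper, we show that the $12$-term formula is the Laplace expansion of the evident identity
\[
	\det(x,y,z,w)=\det(x\circ w,\one,y\circ z,\one)+\det(x,w,y,z),
\]
where $\circ$ is the entrywise product and $\one$ is the column of ones. The proof compares no coefficients, has no cases, and uses no earlier decomposition of $\det_4$. It also produces the formula, so the summands need not be known in advance.

Section \ref{Sect:Preliminaries} fixes the notation and recalls the Laplace expansion. Section \ref{Sect:Method} gives the two elementary identities on which the method rests. In Section \ref{Sect:Result}, we apply them to determinants. The $12$-term formula is Theorem \ref{MainThm}, and its proof is the computation \eqref{Main}.

\section*{Acknowledgement}
The formulas proved here are due to the authors of \cite{derksen,kjk,jkk}, and only the derivation is offered as new. The closest earlier work is \cite[Section 3]{jkk}, where the $12$ summands are already grouped into six pairs and their signs are recognized as signs of permutations. The Laplace expansion was used to bound $\rank(\det_n)$ in \cite{derksen}. The identity \eqref{Average} is classical, and may be read as the $2\times 2$ case of Glynn's formula \cite{glynn}.

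\section{Preliminaries}\label{Sect:Preliminaries}

This section collects the little linear algebra that we need.

\subsection{Tensor Rank}

\begin{ntn} We write
	\begin{itemize}
		\item $\mathbb{K}$ : a field in which $2\neq 0$;
		\item $e_1^*,\ldots,e_n^*$ : the coordinate functions on $\mathbb{K}^n$, so that $e_i^*(u)=u_i$;
		\item $\one=(1,\ldots,1)^T$ and $u\circ v=(u_1v_1,\ldots,u_nv_n)^T$ for $u,v\in\mathbb{K}^n$;
		\item $[u,v]_{ij}=u_iv_j-u_jv_i$ : the minor of the columns $u,v$ in rows $i,j$.
	\end{itemize}
\end{ntn}

\begin{dfn}[CP decomposition and tensor rank]
	For nonzero linear forms $f_1,\ldots,f_d$ on $\mathbb{K}^n$, the \emph{rank $1$ tensor} $f_1\otimes\cdots\otimes f_d$ is the multilinear function $(v^1,\ldots,v^d)\mapsto f_1(v^1)\cdots f_d(v^d)$. A \emph{CP decomposition} of a multilinear function $\mathcal{T}$ writes it as a sum of such tensors, and $\rank(\mathcal{T})$ is the least number of summands needed.
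\end{dfn}

The tensor $\det_n$ sends $n$ vectors of $\mathbb{K}^n$ to the determinant of the matrix having them as columns. Thus a CP decomposition of $\det_n$ is proved by evaluating it on arbitrary columns.

\subsection{Laplace Expansion}

Let $I$ be the set of permutations $ijkl$ of $1234$ with $i<j$ and $k<l$. Its six elements and their signs are
\begin{equation}\label{Table}
	\begin{array}{c|cccccc}
		ijkl & 1234 & 1324 & 1423 & 2314 & 2413 & 3412\\ \hline
		\sgn(ijkl) & + & - & + & + & - & +
	\end{array}
\end{equation}
For $s,t,u,v\in\mathbb{K}^4$, the Laplace expansion along the first two columns reads
\begin{equation}\label{Laplace}
	\det(s,t,u,v)=\sum_{ijkl\in I}\sgn(ijkl)\,[s,t]_{ij}\,[u,v]_{kl}.
\end{equation}
This is the Leibniz formula with its terms grouped in fours: each permutation arises in exactly one way from an element of $I$ by swapping or keeping each of the pairs $ij$ and $kl$, and each swap changes the sign.

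\section{Method}\label{Sect:Method}

A minor $[u,v]_{ij}$ is not a product of two linear forms, but it becomes one when we add a minor containing the column $\one$. Indeed,
\[
	(u_i\mp u_j)(v_i\pm v_j)=(u_iv_i-u_jv_j)\pm(u_iv_j-u_jv_i),
\]
that is,
\begin{equation}\label{Factor}
	[u\circ v,\one]_{ij}\pm[u,v]_{ij}=(u_i\mp u_j)(v_i\pm v_j).
\end{equation}
The additional minors can be brought in at no cost, since a determinant containing the column $\one$ twice is zero. We therefore add such a determinant to the given one and expand both. The identity
\begin{equation}\label{Average}
	ac+bd=\tfrac12\big((a+b)(c+d)+(a-b)(c-d)\big)
\end{equation}
merges the two expansions term by term, and \eqref{Factor} factors the result.

\section{Result}\label{Sect:Result}

We begin with $\det_3$ as an illustration. The $4\times4$ case does not depend on it.

\subsection{\texorpdfstring{$3\times 3$}{3 x 3} case}

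Let $x,y,z\in\mathbb{K}^3$, and let $ijk$ run over $123$, $231$, $312$. Expansion along the first column, followed by \eqref{Average} and \eqref{Factor}, gives
\begin{align*}
	\det(x,y,z)&=x_2\det(\one,y\circ z,\one)+\det(x,y,z)\\
	&=\sum_{ijk}\big(x_2\,[y\circ z,\one]_{jk}+x_i\,[y,z]_{jk}\big)\\
	&=\frac12\sum_{ijk}\big((x_2+x_i)(y_j-y_k)(z_j+z_k)\\
	&\hspace{5em}+(x_2-x_i)(y_j+y_k)(z_j-z_k)\big).
\end{align*}
The last product vanishes for $i=2$, and the other five products form Derksen's formula \cite{derksen}, as displayed in \cite[(1.2)]{jkk}.

\subsection{\texorpdfstring{$4\times 4$}{4 x 4} case}

For all $x,y,z,w\in\mathbb{K}^4$, we have
\begin{equation}\label{Main}
\begin{aligned}
	&\det(x,y,z,w)=\det(x\circ w,\one,y\circ z,\one)+\det(x,w,y,z)\\
	&\quad=\sum_{ijkl\in I}\sgn(ijkl)\big([x\circ w,\one]_{ij}\,[y\circ z,\one]_{kl}+[x,w]_{ij}\,[y,z]_{kl}\big)\\
	&\quad=\frac12\sum_{\pm}\sum_{ijkl\in I}\sgn(ijkl)\,(x_i\mp x_j)(y_k\mp y_l)(z_k\pm z_l)(w_i\pm w_j),
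\end{aligned}
\end{equation}
where $\sum_\pm$ takes first all upper signs and then all lower signs. The first equality holds because the added determinant has two equal columns and a cyclic permutation of three columns is even. The second is \eqref{Laplace}. The third is \eqref{Average} with
\[
	a=[x\circ w,\one]_{ij},\quad b=[x,w]_{ij},\quad c=[y\circ z,\one]_{kl},\quad d=[y,z]_{kl},
\]
since $a\pm b=(x_i\mp x_j)(w_i\pm w_j)$ and $c\pm d=(y_k\mp y_l)(z_k\pm z_l)$ by \eqref{Factor}.

The product in the last line of \eqref{Main} is the value at $(x,y,z,w)$ of
\[
	(e_i^*\mp e_j^*)\otimes(e_k^*\mp e_l^*)\otimes(e_k^*\pm e_l^*)\otimes(e_i^*\pm e_j^*).
\]
Listing the summands in the order \eqref{Table}, we have thus proved the following theorem.

\begin{thm}[{Kim--Ju--Kim \cite[Theorem 4.1]{kjk}}]\label{MainThm}
Over every field $\mathbb{K}$ of characteristic different from $2$,
\begin{equation}\label{Det4}
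\begin{aligned}
	{\det}_4=\frac{1}{2}\big( &(e^{*}_1-e^{*}_2)\otimes (e^{*}_3-e^{*}_4)\otimes (e^{*}_3+e^{*}_4)\otimes (e^{*}_1+e^{*}_2)\\
		&-(e^{*}_1-e^{*}_3)\otimes (e^{*}_2-e^{*}_4)\otimes (e^{*}_2+e^{*}_4)\otimes (e^{*}_1+e^{*}_3)\\
		&+(e^{*}_1-e^{*}_4)\otimes (e^{*}_2-e^{*}_3)\otimes (e^{*}_2+e^{*}_3)\otimes (e^{*}_1+e^{*}_4)\\
		&+(e^{*}_2-e^{*}_3)\otimes (e^{*}_1-e^{*}_4)\otimes (e^{*}_1+e^{*}_4)\otimes (e^{*}_2+e^{*}_3)\\
		&-(e^{*}_2-e^{*}_4)\otimes (e^{*}_1-e^{*}_3)\otimes (e^{*}_1+e^{*}_3)\otimes (e^{*}_2+e^{*}_4)\\
		&+(e^{*}_3-e^{*}_4)\otimes (e^{*}_1-e^{*}_2)\otimes (e^{*}_1+e^{*}_2)\otimes (e^{*}_3+e^{*}_4)\\
		&+(e^{*}_1+e^{*}_2)\otimes (e^{*}_3+e^{*}_4)\otimes (e^{*}_3-e^{*}_4)\otimes (e^{*}_1-e^{*}_2)\\
		&-(e^{*}_1+e^{*}_3)\otimes (e^{*}_2+e^{*}_4)\otimes (e^{*}_2-e^{*}_4)\otimes (e^{*}_1-e^{*}_3)\\
		&+(e^{*}_1+e^{*}_4)\otimes (e^{*}_2+e^{*}_3)\otimes (e^{*}_2-e^{*}_3)\otimes (e^{*}_1-e^{*}_4)\\
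		&+(e^{*}_2+e^{*}_3)\otimes (e^{*}_1+e^{*}_4)\otimes (e^{*}_1-e^{*}_4)\otimes (e^{*}_2-e^{*}_3)\\
		&-(e^{*}_2+e^{*}_4)\otimes (e^{*}_1+e^{*}_3)\otimes (e^{*}_1-e^{*}_3)\otimes (e^{*}_2-e^{*}_4)\\
		&+(e^{*}_3+e^{*}_4)\otimes (e^{*}_1+e^{*}_2)\otimes (e^{*}_1-e^{*}_2)\otimes (e^{*}_3-e^{*}_4)\big).
\end{aligned}
\end{equation}
\end{thm}

Hence $\rank(\det_4)\leq 12$, with two summands for each of the six terms of the Laplace expansion. The characteristic enters only through the factor $\frac12$ in \eqref{Average}. In characteristic $2$, the same bound comes from the different formula of \cite{hgj}.

As a final remark, the argument also proves the generalization \cite[Theorem 1.1]{jkk} to $n=2m$. Let $\sigma=i_1j_1\cdots i_mj_m$ run over the permutations of $1,\ldots,n$ with $i_p<j_p$ for all $p$. For a matrix $A$ with columns $u^1,\ldots,u^m,v^m,\ldots,v^1$, that result states
\begin{equation}\label{Even}
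	\det(A)=\frac12\sum_{\pm}\sum_{\sigma}(\pm1)^m\sgn(\sigma)\prod_{p=1}^m(u^p_{i_p}\mp u^p_{j_p})(v^p_{i_p}\pm v^p_{j_p}).
\end{equation}
Grouping the Leibniz formula as for \eqref{Laplace}, we have, for arbitrary columns,
\begin{equation}\label{LaplaceEven}
	\det(s^1,t^1,\ldots,s^m,t^m)=\sum_\sigma\sgn(\sigma)\prod_{p=1}^m[s^p,t^p]_{i_pj_p}.
\end{equation}
By \eqref{Factor}, the right-hand side of \eqref{Even} equals
\[
	\frac12\sum_\pm\sum_\sigma\sgn(\sigma)\prod_{p=1}^m\big([u^p,v^p]_{i_pj_p}\pm[u^p\circ v^p,\one]_{i_pj_p}\big).
\]
Multiply out and apply \eqref{LaplaceEven}. Choosing the second minor in $r$ specified factors gives $(\pm1)^r$ times a determinant in which $\one$ fills $r$ columns. For $r\geq2$ this is zero, and for $r=1$ the two signs cancel. What remains is $\det(u^1,v^1,\ldots,u^m,v^m)$. This equals $\det(A)$, because moving $v^1,v^2,\ldots$ in turn to their places in $A$ takes $n-2,n-4,\ldots$ transpositions, each an even number. This proves \eqref{Even}.

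\begin{thebibliography}{9}

\bibitem{derksen}
Harm Derksen.
On the nuclear norm and the singular value decomposition of tensors.
\emph{Found. Comput. Math.}, 16(3):779--811, 2016.

\bibitem{glynn}
David G. Glynn.
The permanent of a square matrix.
\emph{European J. Combin.}, 31(7):1887--1891, 2010.

\bibitem{hjk}
Jong In Han, Jeong-Hoon Ju, and Yeongrak Kim.
Recursive Koszul flattenings of determinant and permanent tensors.
arXiv:2503.12032, 2025.

\bibitem{hgj}
Robin Houston, Adam P. Goucher, and Nathaniel Johnston.
A new formula for the determinant and bounds on its tensor and Waring ranks.
\emph{Combin. Probab. Comput.}, 33(6):769--794, 2024.

\bibitem{jck}
Jeong-Hoon Ju, Hayoung Choi, and Taehyeong Kim.
Improved upper bounds for the rank of the determinant tensor via Glynn's formula.
arXiv:2610.18394, 2026.

\bibitem{jkk}
Jeong-Hoon Ju, Taehyeong Kim, and Yeongrak Kim.
A new formula of the determinant tensor with symmetries.
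\emph{Linear Multilinear Algebra}, 73(16):3609--3624, 2025.
Numbering as in arXiv:2303.07845.

\bibitem{kjk}
Taehyeong Kim, Jeong-Hoon Ju, and Yeongrak Kim.
Finding tensor decompositions with sparse optimization.
arXiv:2305.13964, 2023.
Published in \emph{J. Korean Math. Soc.}, 62(1):33--49, 2025.

\end{thebibliography}

\end{document}
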